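# Exponential Quantum Communication Advantage in Shallow Distributed Inference Requires a Quadratic Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input and the weights of a neural network are held by different parties, a few qubits can replace exponentially many bits of communication. Gilboa, Michaeli, Soudry and McClean showed this for shallow graph networks with a quadratic activation. We determine what remains of the advantage for other activations.

We study worst-case inference, with unlimited interaction, for one hidden layer of width $N$. The weight matrix may be dense and has bounded operator norm, the pre-activations are at most $\log N$ in magnitude, and the output is an average over neurons. For a fixed polynomial activation of degree $D\ge2$ and small constant error, the classical cost is $\Theta(N^{1-1/D})$ bits. The quantum cost, with or without shared entanglement, is
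$$\tilde\Theta\big(N^{(2^{k-1}-1)/(2^k-1)}\big),\qquad k=\lceil D/2\rceil .$$
For ReLU, and every other non-polynomial activation whose slope grows at most polynomially, the two exponents are $1$ and $1/2$ at inverse polylogarithmic error. At that accuracy the advantage is therefore exponential for quadratics, a power $9/4$ for quartics, and at most quadratic for the rest of this class.

## 1 Introduction

A model that runs on several devices must move features between them, and this traffic can dominate the cost of inference. Quantum networks offer a way to reduce it, since $N$ features fit in the amplitudes of $\log_2 N$ qubits. Whether the saving survives depends on what the model does with those features next.

Gilboa, Michaeli, Soudry and McClean [1] proved exponential savings for distributed parameterized circuits and for a class of shallow graph networks. Their graph networks use a quadratic activation. In their experiments this activation replaces the PReLU of a standard architecture, at a small cost in accuracy. They leave open how much of ordinary neural computation can be brought within reach of such protocols.

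Their construction suggests an extension. A degree-$D$ polynomial in the amplitudes can be measured on a constant number of copies of a state, and common activations are well approximated by polynomials. One might thus expect each extra degree to cost a polylogarithmic factor. We show that, once the neurons operate at a scale where the activation matters, the cost becomes polynomial in $N$ already at degree three.

For the one-hidden-layer inference problem defined in Section 3, and a fixed activation, our results are these:

- **Quantum cost.** At small constant error, polynomial activations of degree $2k-1$ or $2k$, with $k\ge2$, cost $\tilde\Theta(N^{e_k})$ qubits, where $e_k=(2^{k-1}-1)/(2^k-1)$. The exponents are $1/3,\ 3/7,\ 7/15,\dots$ (Lemmas 1 and 3).
- **Classical cost.** At small constant error, degree $D\ge2$ costs $\Theta(N^{1-1/D})$ bits. One message attains this, and interaction does not improve it (Lemmas 2 and 4).
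- **Standard activations.** For ReLU, GELU, $\tanh$ and other non-polynomial activations of polynomially bounded slope, the costs at inverse polylogarithmic error are $N^{1/2+o(1)}$ qubits and $N^{1+o(1)}$ bits (Theorem 1).
- **Simple hard instances.** Both lower bounds hold for an input that is uniform on the sphere and a weight matrix with independent Gaussian entries. The hardness comes from a correlation between the two (Section 4).

## 2 Preliminaries

### 2.1 Shallow networks and their normalization

The graph network of [1] outputs $\mathrm{tr}[\mathcal P(\sigma(AXW_1))W_2]$. Here $X$ holds the node features, $A$ is a message passing operator and $\mathcal P$ is sum pooling. After vectorizing $X$, this is a weighted sum of the numbers $\sigma((Wx)_i)$, with $W=A\otimes W_1^T$. The quantum protocol of [1] does not use sparsity of $A$, and we likewise allow any $W$ of bounded operator norm.

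In [1] the input has unit norm and the neurons are summed. We give the input norm $\sqrt N$ and average the neurons. For $\sigma(u)=u^2$, the activation in the lower bound of [1], the two conventions give the same function.

For other activations the choice matters. A spread-out unit vector has entries of order $N^{-1/2}$, so it probes only the behavior of $\sigma$ near zero. The same is true of the nonlinear amplitude transformations of [15], which are used in [1]. In our convention a typical pre-activation has order one, as under standard initialization.

### 2.2 Communication complexity

Alice and Bob may exchange any number of messages, and Bob announces the answer. He must succeed with probability at least $2/3$ on every valid input. Classical protocols may use public randomness. Our quantum lower bound allows shared entanglement, and our quantum protocols need none. Local operations are unrestricted, apart from depending measurably on the inputs.

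The quadratic case is essentially the vector-in-subspace problem. Raz [2] gave an $O(\sqrt N)$-bit protocol for it, Klartag and Regev [3] proved an $\Omega(N^{1/3})$ lower bound, and Wang [4] recently proved $\Omega(\sqrt N)$. Our classical bound at $D=2$ should be credited to that work.

At higher degree, lower bounds are known for hidden hypermatching and hidden partition problems [5, 6], including against quantum messages [6]. Those bounds concern one-way communication. The problems become easy as soon as Bob can ask Alice for a few coordinates.

The exponents $e_k$ are known from query complexity, where they govern collision and multi-collision finding [7, 8, 10]. The closest result to our quantum lower bound is due to Kayal, Magniez, Sen and Szabó [9]. They use the polynomial method to show that $\Omega(N^{e_k})$ queries are needed to distinguish strings whose symbol frequencies have suitably matched moments. Their theorem concerns oracle access to a string, and does not bound protocols in which each player knows an entire input. To our knowledge, neither the quantum nor the classical interactive complexity of our problem was known for any $D\ge3$.

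## 3 Distributed inference with a general activation

**Definition 3.1.** An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if, for some constant $C$,
$$|\sigma(u)-\sigma(v)|\le C(1+|u|+|v|)^C\,|u-v|\qquad\text{for all }u,v .$$
For $x,a\in\mathbb R^N$ and $W\in\mathbb R^{N\times N}$, the network output is
$$\varphi(x;W,a)=\frac1N\sum_{i=1}^N a_i\,\sigma\big((Wx)_i\big).$$

All polynomials and all Lipschitz functions are admissible.

**Problem 1 (Shallow network inference).** Alice holds $x$ with $\|x\|\le\sqrt N$. Bob holds $W$ and $a$ with $\|W\|_{\rm op}\le1$ and $\|a\|_\infty\le1$. They are promised that $\|Wx\|_\infty\le\log N$. Bob must estimate $\varphi(x;W,a)$ to additive error $\varepsilon$.

We write $Q_\varepsilon(\sigma)$ and $R_\varepsilon(\sigma)$ for the quantum and classical complexities. The promise keeps a few very large neurons from dominating the output. The activation is fixed as $N$ grows, and constants may depend on it. Set
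$$e_k=\frac{2^{k-1}-1}{2^k-1}=\frac12-\frac1{2^{k+1}-2}.$$

### 3.1 Communication complexity of inference

We begin with the protocols. In the next two lemmas, $1/\mathrm{polylog}(N)\le\varepsilon\le1/2$.

**Lemma 1.** If $\sigma$ is a polynomial of degree $D\ge1$, then $Q_\varepsilon(\sigma)=\tilde O(N^{e_{\lceil D/2\rceil}})$. For every admissible $\sigma$, $Q_\varepsilon(\sigma)=\tilde O(\sqrt N)$.

Proof: Appendix B.

Sampling a neuron with probability proportional to its squared pre-activation lowers the degree of the problem by two. The protocol does this repeatedly, on nested sets of neurons. The nesting follows the multi-collision algorithms of [7, 8], and amplitude amplification [16] is distributed between the players as in [17].

**Lemma 2.** If $\sigma$ is a polynomial of degree $D\ge1$, then $R_\varepsilon(\sigma)=O(N^{1-1/D}\varepsilon^{-2/D})$, using one message. For every admissible $\sigma$, $R_\varepsilon(\sigma)=O(N\log N)$.

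Proof: Appendix B.

This extends the protocol of Raz [2], using rejection sampling in the manner of [18]. Our main work is to show that both protocols are optimal, the quantum one up to logarithmic factors.

**Lemma 3.** Fix $k\ge2$. If $\sigma$ is admissible and is not a polynomial of degree at most $2k-2$, there is a constant $\varepsilon>0$ such that $Q_\varepsilon(\sigma)=\Omega(N^{e_k})$.

Proof: Appendix B.

**Lemma 4.** Fix $D\ge2$. If $\sigma$ is admissible and is not a polynomial of degree less than $D$, there is a constant $\varepsilon>0$ such that $R_\varepsilon(\sigma)=\Omega(N^{1-1/D})$.

Proof: Appendix B.

A non-polynomial admissible activation meets these hypotheses for every $k$ and $D$. The four lemmas therefore give the classification.

**Theorem 1.** Consider Problem 1 with a fixed admissible activation $\sigma$ and error $\varepsilon\ge1/\mathrm{polylog}(N)$. There is a constant $\varepsilon_\sigma>0$ with the following properties.

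1. If $\sigma$ is a polynomial of degree $D\ge2$ and $\varepsilon\le\varepsilon_\sigma$, then
$$Q_\varepsilon(\sigma)=\tilde\Theta\big(N^{e_{\lceil D/2\rceil}}\big),\qquad R_\varepsilon(\sigma)=\tilde\Theta\big(N^{1-1/D}\big).$$
For constant $\varepsilon$, the classical bound holds without logarithmic factors.
2. If $\sigma$ is not a polynomial and $\varepsilon\to0$, then $Q_\varepsilon(\sigma)=N^{1/2+o(1)}$ and $R_\varepsilon(\sigma)=N^{1+o(1)}$.
3. Unless $\sigma$ is a polynomial of degree at most two, $Q_\varepsilon(\sigma)=\Omega(N^{1/3})$ for all $\varepsilon\le\varepsilon_\sigma$.

The table shows the exponents of $N$ at inverse polylogarithmic error.

| Activation | Classical | Quantum | Advantage |
|---|---|---|---|
| degree 1 | $0$ | $0$ | both costs polylogarithmic |
| degree 2 | $1/2$ | $0$ | exponential |
| degree 3 | $2/3$ | $1/3$ | power $2$ |
| degree 4 | $3/4$ | $1/3$ | power $9/4$ |
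| degree 5 | $4/5$ | $3/7$ | power $28/15$ |
| degree 6 | $5/6$ | $3/7$ | power $35/18$ |
| admissible, non-polynomial | $1$ | $1/2$ | power $2$ |

For every $D\ge5$ the power is below $2$, because $D\le2k<2^k-1$ when $k\ge3$.

## 4 Correlated Gaussian inputs

Both lower bounds use one family of inputs, which also appears in distributed correlation estimation and testing [13, 14]. Let $X\in\mathbb R^N$ and $G_0\in\mathbb R^{N\times N}$ have independent standard Gaussian entries. For $\rho\in\mathbb R^N$ with $\|\rho\|<1$, put
$$G=\rho X^T+(I-\rho\rho^T)^{1/2}G_0 .$$
The matrix $G$ is again standard Gaussian, and $\mathbb E[G_{ij}X_j]=\rho_i$. The players receive
$$x=\sqrt N\,X/\|X\|,\qquad W=G/(3\sqrt N),\qquad a=(1,\dots,1).\tag{4.1}$$

Suppose Bob ends a protocol by accepting or rejecting. Its *acceptance function* $F(\rho)$ is the probability that he accepts on these inputs. On invalid inputs the protocol may behave arbitrarily within its communication budget.

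The network output is governed by the smoothed activation
$$\tilde\sigma(z)=\mathbb E\,\sigma\big((z+g)/3\big),\qquad g\sim\mathcal N(0,1).$$

**Lemma 5.** Let $\sigma$ be admissible.

1. The function $\tilde\sigma$ is entire. It is a polynomial of degree less than $D$ only if $\sigma$ is.
2. Let $z\sim\nu^{\otimes N}$ for a fixed finitely supported distribution $\nu$. Suppose $\rho=\rho(z)$ satisfies $\|\rho\|\le1/2$, and $\|\sqrt N\rho-z\|_\infty\to0$ in probability. Then (4.1) is a valid input with probability $1-o(1)$, and $\varphi\to\int\tilde\sigma\,d\nu$ in probability.

Proof: Appendix B.

It remains to show that a cheap protocol cannot distinguish two suitable distributions $\nu$ whose low moments agree.

### 4.1 Quantum protocols

The first step is a Gaussian counterpart of the pattern matrix method [11].

**Lemma 6.** The acceptance function of a $q$-qubit protocol is within $2^{-10}$ of a polynomial of degree at most $2q+10$, uniformly on $\|\rho\|\le1/2$.

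Proof: Appendix B.

We build the two distributions by iterating a Markov kernel. For $s\in\mathbb R$, let $\delta_sK$ be the unique mean-zero distribution on the two roots of
$$u^2=su+1.\tag{4.2}$$
It has variance one for every $s$.

By (4.2), $Ku^r=s\,Ku^{r-1}+Ku^{r-2}$. Thus $K$ sends polynomials of degree at most two to constants, and monic polynomials of degree $r\ge2$ to monic polynomials of degree $r-2$. For fixed $k\ge2$, set
$$\nu_s=\delta_sK^{k-1}.$$
The moments of $\nu_s$ of order at most $2k-2$ do not depend on $s$. Every higher moment is a nonconstant polynomial in $s$.

**Lemma 7.** Fix $k\ge2$ and $s\in\mathbb R$, and let $\tau_0=N^{-1/(2^{k+1}-2)}$. Let $f$ be entire on $\mathbb C^N$, with $|f|\le1$ on $\mathbb R^N$. Suppose $\sup_z|f(z)|e^{-\tau\|z\|}<\infty$ for some $0<\tau\le\tau_0$. Then
$$\Big|\int f\,d\nu_s^{\otimes N}-\int f\,d\nu_0^{\otimes N}\Big|\le\frac1{10}+C_{k,s}\frac{\tau}{\tau_0}.$$

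Proof: Appendix B.

The proof tracks how many coordinates can matter jointly. Each application of $K$ reduces this number from $m$ to about $\tau_0\sqrt m$. The sizes of the nested sets in Lemma 1 obey the same recursion.

### 4.2 Classical protocols

For classical protocols we bound every derivative of the acceptance function in Hilbert–Schmidt norm, with no dependence on the dimension.

**Lemma 8.** Let $F$ be the acceptance function of a randomized protocol that exchanges at most $c\ge1$ bits, counting the output bit. For every $r\ge1$ and $\|\rho\|\le1/2$,
$$\Big(\sum_{i_1,\dots,i_r}|\partial_{i_1}\cdots\partial_{i_r}F(\rho)|^2\Big)^{1/2}\le C_r\,c^{r/2}.$$

Proof: Appendix B.

The proof adapts three ideas of Wang [4]:

- cancellation in an even moment of a complex Gaussian expression;
- decomposition into sub-Gaussian pieces, which is related to the cleanup procedure of [12];
- a fourth-root estimate for Hermite moments on those pieces.

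We prove the versions we need. The additional step is to condition on the image under Bob's matrix of a single direction, determined by Alice's piece. This permits an induction over arbitrary tensors of every order.

## 5 Discussion

Within Problem 1, the quadratic activation of [1] cannot be replaced without losing the exponential advantage. Adding any fixed nonzero cubic term raises the quantum cost at small error from polylogarithmic to $\tilde\Theta(N^{1/3})$. A polynomial advantage remains at every higher degree, and it is largest for quartics.

These are worst-case statements about dense weights. They do not rule out cheap protocols for particular trained models. Density is also necessary: if every row of $W$ has polylogarithmically many nonzero entries, Bob can sample a few neurons and ask Alice for the coordinates they use. Our constants, including the error at which each lower bound starts, depend on the activation and the degree. Appendix C lists some questions that remain.

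## Appendix A. Notation and standard facts

The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for matrices and tensors. Tensor pairings are bilinear, and $T(v_1,\dots,v_j,\cdot)$ denotes contraction in the first $j$ slots. Standard Gaussian measure on any Euclidean space is written $\gamma$. Constants in $\lesssim$ may depend on $\sigma$ and on fixed orders and parameters, but never on $N$ or the protocol.

**Hermite tensors** [23]. For a real vector or matrix $y$, write $\hat y=y+\mathrm iZ$, where $Z$ is an independent standard Gaussian. The Hermite tensors are $\mathrm{He}_r(y)=\mathbb E_Z\,\hat y^{\otimes r}$. For polynomials $p$ and $p'$, Parseval's identity in $Z$ gives
$$\mathbb E_Z[p(\hat y)p'(\hat y)]=\sum_{j\ge0}\frac{(-1)^j}{j!}\big\langle\mathbb E_Z\nabla^jp(\hat y),\ \mathbb E_Z\nabla^jp'(\hat y)\big\rangle.\tag{A.1}$$

**Mehler's expansion** [23]. For the inputs of Section 4 and square-integrable $f,g$,
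$$\mathbb E_\rho[f(X)g(G)]=\sum_{r\ge0}\frac1{r!}\,\mathbb E_0\big[f(X)g(G)\langle\rho,\hat G\hat X\rangle^r\big].\tag{A.2}$$
The $r$th term pairs the degree-$r$ Hermite components of $f$ and $g$ through the $r$th tensor power of the map $\xi\mapsto\rho\xi^T$. Its absolute value is therefore at most $\|\rho\|^r\|f\|_{L^2}\|g\|_{L^2}$. The same holds for inner products of Hilbert-space-valued functions.

**Gaussian chaos moments** ([20], in the form given in [21]). Let $T$ be a real symmetric tensor of order $m\ge1$. For a partition $\mathcal J$ of its slots, let $\|T\|_{\mathcal J}$ be the largest pairing of $T$ with a product of unit tensors, one on each block. For $p\ge2$,
$$\|\langle T,\mathrm{He}_m\rangle\|_{L^p(\gamma)}\le C_m\sum_{\mathcal J}p^{|\mathcal J|/2}\|T\|_{\mathcal J}\le C'_m\,p^{m/2}\|T\|.\tag{A.3}$$

**Bernstein's inequalities** [22]. Suppose $g$ is entire, $|g(z)|\le Ce^{\beta|z|}$ on $\mathbb C$ for some $C$, and $|g|\le M$ on $\mathbb R$. Then $|g^{(r)}|\le M\beta^r$ on $\mathbb R$. We describe the growth condition by saying that $g$ has type at most $\beta$. Also, a trigonometric polynomial of degree $d$ that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{d|\mathrm{Im}\,\theta|}$ at complex $\theta$.

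**Factorization of quantum protocols** (see [19]). The acceptance probability of a $q$-qubit protocol with shared entanglement is an inner product of two vectors of norm at most $2^q$. One vector depends only on Alice's input, and the other only on Bob's.

## Appendix B. Proofs

### Proof of Lemma 1

Put $v=Wx/\log N\in[-1,1]^N$. We prove the following by induction on $D$.

*Claim.* Let $k=\lceil D/2\rceil$, $1\le m\le N$ and $0<\delta\le1/2$. Suppose Bob knows $\alpha\in\mathbb R^N$ with $\|\alpha\|_1\le1$ and $\|\alpha\|_\infty\le1/m$. He can estimate $\sum_i\alpha_iv_i^D$ to error $\delta$, with failure probability at most $\delta$, using
$$\sqrt N\,m^{-1/(2^{k+1}-2)}\,(\delta^{-1}\log N)^{O_D(1)}\quad\text{qubits}.$$

*A sampling routine.* Let $\eta^2=\delta/4$, and let $L$ be the least odd integer with $L\ge\sqrt{N/m}$. Bob's matrix
$$\frac{\eta\sqrt N}{L\log N}\,\mathrm{diag}\big(\sqrt{|\alpha_i|}\big)\,W$$
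is a contraction. Alice prepares $x/\sqrt N$, padded to a unit vector, and Bob applies a unitary dilation of this contraction. The resulting state has a flagged component with amplitudes $(\eta/L)\sqrt{|\alpha_i|}\,v_i$. The norm of that component is $\sin\theta\le\eta/L$.

The preparation, its inverse and their controlled versions each cost $O(\log N)$ qubits. Applying $(L-1)/2$ steps of amplitude amplification multiplies the flagged component by $\sin(L\theta)/\sin\theta$. It becomes
$$\kappa\eta\sum_i\sqrt{|\alpha_i|}\,v_i|i\rangle,\qquad 1-\eta^2/2\le\kappa\le1.$$
The lower bound on $\kappa$ follows from $\kappa\ge\sin(L\theta)/(L\theta)$ and $L\theta\le\pi\eta/2$. A measurement returns $i$ with probability $\kappa^2\eta^2|\alpha_i|v_i^2$, and otherwise returns nothing.

*Base cases.* For $D=2$, Bob averages $\mathrm{sign}(\alpha_i)/\eta^2$ over repeated measurements, counting an empty outcome as zero. The mean is $\kappa^2\sum_i\alpha_iv_i^2$.

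For $D=1$, he uses a Hadamard test against $\sum_i\mathrm{sign}(\alpha_i)\sqrt{|\alpha_i|}\,|i\rangle$, padded to unit norm in an unused basis state. The overlap is $\kappa\eta\sum_i\alpha_iv_i$.

In both cases $\mathrm{poly}(1/\delta)$ repetitions suffice, each costing $O(L\log N)$ qubits.

*Inductive step.* For $D\ge3$, let $m'=m^{e_k}$ and make $M=\lceil Cm'\delta^{-5}\log N\rceil$ measurements. Let $n_i$ count the outcome $i$, and put $\alpha'_i=\mathrm{sign}(\alpha_i)n_i/M$. Then $\|\alpha'\|_1\le1$ and $\mathbb En_i\le M/(8m')$. For large $C$, the Chernoff and Hoeffding bounds show that, with probability at least $1-\delta/2$,
$$\|\alpha'\|_\infty\le\frac1{m'},\qquad\Big|\eta^{-2}\sum_i\alpha'_iv_i^{D-2}-\kappa^2\sum_i\alpha_iv_i^D\Big|\le\frac\delta4 .$$
The factor $\kappa^2$ changes the target by at most $\delta/4$. Bob now applies the claim to $\alpha'$, with degree $D-2$ and parameter $\delta^2/8$, and divides the result by $\eta^2$.

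Up to powers of $\delta^{-1}\log N$, sampling costs $m'\sqrt{N/m}$ and the recursive call costs $\sqrt N(m')^{-1/(2^k-2)}$. Both equal $\sqrt N\,m^{-1/(2^{k+1}-2)}$. This proves the claim.

For a polynomial activation, apply the claim to each nonconstant monomial, with $\alpha=a/N$, $m=N$ and inverse polylogarithmic $\delta$.

For a general admissible activation, both $|\sigma|$ and its Lipschitz constant are polylogarithmic on $[-\log N,\log N]$. Bob therefore needs only polylogarithmically many uniformly sampled pre-activations, each to inverse polylogarithmic accuracy. He obtains each one from the claim, with $D=m=1$ and $\alpha$ a coordinate vector. $\square$

### Proof of Lemma 2

Let $s=(C/(\varepsilon^2N))^{1/D}$. For large $N$ we have $s\log^2N\le1$.

The players share an infinite list of standard Gaussian vectors. Put $L(g)=\exp(\sqrt s\langle x,g\rangle-s\|x\|^2/2)$ and $M=100e^{sN}$. Alice accepts each vector $g$ with probability $\min(1,L(g)/M)$, and sends the index of the first one accepted.

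Under $\mathcal N(\sqrt s\,x,I)$, the mean of $L$ is at most $e^{sN}$, so $L>M$ has probability at most $1/100$. The accepted vector is thus within total variation distance $1/100$ of this distribution. Each trial succeeds with probability at least $0.99/M$. Stopping after $\lceil10M\rceil$ trials adds failure probability less than $1/100$, and the index takes $O(1+sN)$ bits.

Bob applies $W$ and adds Gaussian noise of covariance $I-WW^T$. Up to the errors above, he holds $\xi\sim\mathcal N(\sqrt s\,Wx,I)$. Writing $\sigma(u)=\sum_r\sigma_ru^r$, he outputs
$$\frac1N\sum_ia_i\sum_{r=0}^D\sigma_r\,s^{-r/2}\,\mathrm{He}_r(\xi_i).$$
This is unbiased, because $\mathbb E\,\mathrm{He}_r(\mu+g)=\mu^r$. The $\xi_i$ are independent with means in $[-1,1]$, so the variance is $O(1/(Ns^D))=O(\varepsilon^2/C)$. Chebyshev's inequality gives the first statement.

For the second, Alice sends each coordinate of $x$ to accuracy $N^{-2}$. $\square$

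### Proof of Lemma 3

By Lemma 5, $\tilde\sigma$ has a nonzero Taylor coefficient of some order at least $2k-1$. Let $r$ be the least such order. Choose $s$ so that $\nu_s$ and $\nu_0$ have different $r$th moments. Then
$$\Delta=\int\tilde\sigma(\lambda u)\,d(\nu_s-\nu_0)(u)$$
is a nonzero multiple of $\lambda^r$ plus $O(\lambda^{r+1})$. Fix $\lambda\in(0,1/2]$ with $\Delta\ne0$, and put $\varepsilon=|\Delta|/3$.

Define
$$\rho(z)=\lambda\sin\Big(\frac{\pi\|z\|}{2\sqrt N}\Big)\frac z{\|z\|}.$$
This maps $\mathbb R^N$ into the ball of radius $1/2$. Both $\nu_s$ and $\nu_0$ have finite support and second moment one. Under either product distribution, therefore, $\|\sqrt N\rho(z)-\lambda z\|_\infty\to0$ in probability.

Take a $q$-qubit protocol with error $\varepsilon$. By Lemma 5, applied to $\lambda z$, the output $\varphi$ has two limits that differ by $|\Delta|$. Let Bob compare his estimate with their midpoint. The two expectations of $F(\rho(z))$ then differ by at least $1/3-o(1)$.

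Let $p$ be the polynomial of Lemma 6, of degree at most $d=2q+10$, and put $f(z)=p(\rho(z))/2$. Then $|f|\le1$ on $\mathbb R^N$, and the two expectations of $f$ differ by at least $1/7$ for large $N$.

For $b>0$, the function $\sin(b\sqrt w)/\sqrt w$ is entire in $w$, with modulus at most $be^{b\sqrt{|w|}}$. Substituting $w=\sum_iz_i^2$ and $b=\pi/(2\sqrt N)$ shows that $f$ is entire. It also shows that $f$ satisfies the growth condition of Lemma 7 with $\tau=2d/\sqrt N$.

Either $\tau>\tau_0$, or Lemma 7 gives $\tau\gtrsim\tau_0$. In both cases $d\gtrsim\sqrt N\,\tau_0=N^{e_k}$. $\square$

### Proof of Lemma 4

By Lemma 5 and analyticity, $\tilde\sigma^{(D)}$ has no zero on some subinterval of $(-1/2,1/2)$. Choose equally spaced points $u_0,\dots,u_D$ in it, and put
$$\mu_b=2^{1-D}\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\binom Dj\delta_{u_j},\qquad b\in\{0,1\}.$$
Integration against $\mu_1-\mu_0$ is a multiple of the $D$th finite difference. The two distributions therefore agree in all moments of order below $D$, and give $\tilde\sigma$ different means. Let $\varepsilon$ be one third of that gap.

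Take a protocol with error $\varepsilon$, and let Bob compare his estimate with the midpoint. Let $c$ be the cost, including the output bit. We may assume $c\le N$. Put $f(z)=F(z/\sqrt N)$. By Lemma 5, the expectations of $f$ under $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ differ by at least $1/3-o(1)$. By Lemma 8 and Cauchy–Schwarz, on $[-1/2,1/2]^N$,
$$|\partial_i^rf|\lesssim(c/N)^{r/2},\qquad\Big|\sum_i\partial_i^rf\Big|\lesssim\sqrt N\,(c/N)^{r/2}.\tag{B.1}$$

For $t\in[0,1]$, let $\mu_t=(1-t)\mu_0+t\mu_1$, and let $M_t(\xi)$ be its moment generating function. Define $\beta_r(t)$ by
$$\frac{M_1(\xi)-M_0(\xi)}{M_t(\xi)}=\sum_{r=D}^{2D-1}\beta_r(t)\,\xi^r+O(\xi^{2D}).$$
These coefficients are bounded uniformly in $t$. Consider the functional
$$g\mapsto\int g\,d(\mu_1-\mu_0)-\sum_{r=D}^{2D-1}\beta_r(t)\int g^{(r)}\,d\mu_t .$$
It is $O(\xi^{2D})$ on $g(u)=e^{\xi u}$, so it vanishes on polynomials of degree less than $2D$. By Taylor's theorem, its absolute value is $\lesssim\sup_{[-1/2,1/2]}|g^{(2D)}|$.

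Differentiate $\int f\,d\mu_t^{\otimes N}$ in $t$, and apply this estimate in each coordinate. Together with (B.1), it gives
$$\frac d{dt}\int f\,d\mu_t^{\otimes N}=\sum_{r=D}^{2D-1}\beta_r(t)\int\sum_i\partial_i^rf\,d\mu_t^{\otimes N}+O\big(N(c/N)^D\big)=O(\eta+\eta^2),$$
where $\eta=\sqrt N(c/N)^{D/2}$. Integrating over $t$ shows that $\eta\gtrsim1$, that is, $c\gtrsim N^{1-1/D}$. $\square$

### Proof of Lemma 5

The Gaussian convolution of a function of polynomial growth is entire. The derivatives of $\tilde\sigma$ at zero are the Hermite coefficients $\mathbb E[\sigma(g/3)\mathrm{He}_r(g)]$. If these vanish for all $r\ge D$, completeness of the Hermite polynomials and continuity show that $\sigma$ is a polynomial of degree less than $D$.

For the second part, $g=G_0X/\|X\|$ is a standard Gaussian vector independent of $X$ and $z$. For some $\kappa\in[0,1]$,
$$3Wx=\|X\|\rho+g-\kappa\langle\rho,g\rangle\rho .$$
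In probability, $\|X\|/\sqrt N\to1$, $\|\rho\|_\infty=O(N^{-1/2})$ and $\langle\rho,g\rangle=O(1)$. Hence $\|3Wx-z-g\|_\infty\to0$ in probability.

It follows that $\|Wx\|_\infty\le\log N$ with probability $1-o(1)$. Also $\|G\|_{\rm op}\le3\sqrt N$ with probability $1-o(1)$, so the input is valid.

By the law of large numbers, $N^{-1}\sum_i\sigma((z_i+g_i)/3)\to\int\tilde\sigma\,d\nu$. By admissibility, this average differs from $\varphi$ by at most $o(1)\cdot N^{-1}\sum_i(1+|g_i|)^C$, which tends to zero in probability. $\square$

### Proof of Lemma 6

Apply (A.2) to the factorization of the protocol. This writes $F=\sum_rF_r$, where $F_r$ is a homogeneous polynomial of degree $r$ and $|F_r(\rho)|\le4^q\|\rho\|^r$. For $\|\rho\|\le1/2$, the terms with $r>2q+10$ contribute at most $2^{-10}$. $\square$

### Proof of Lemma 7

Let $f_j$ be obtained from $f$ by applying $K^j$ in every coordinate. Then $|f_j|\le1$ on $\mathbb R^N$. In one variable, the residue theorem gives
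$$Kg(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=|z|+2}\frac{(\zeta-z)\,g(\zeta)}{\zeta^2-z\zeta-1}\,d\zeta .$$
On and outside the contour, $|\zeta(\zeta-z)|\ge4$. So $Kg$ is entire whenever $g$ is, and $|Kg(z)|\le\frac43\max_{|\zeta|=|z|+2}|g(\zeta)|$. Each $f_j$ is therefore entire, with $\sup_z|f_j(z)|e^{-\tau\|z\|}<\infty$. The value of this supremum will play no role.

Call a complex measure $\mu$ on $\mathbb R$ an *$(n,A)$-charge* if it has total mass one, is supported on at most $n$ points, and has total variation at most $A$. Put
$$\Phi_j(\mu)=\int f_j\,d\mu^{\otimes N},\qquad m_j=\tau_0^{-(2^{k+1-j}-2)}\qquad(0\le j\le k-1).$$
Then
$$\Phi_{j+1}(\mu)=\Phi_j(\mu K),\qquad m_0=N,\qquad m_{j+1}=\tau_0\sqrt{m_j},\qquad m_{k-1}=\tau_0^{-2}\ge1 .$$
We prove the following statement by induction on $j$.

> $(\mathrm H_j)$ For all $n,A$ there is $C=C(j,n,A)$ such that $|\Phi_j(\mu)|\le e^{Cm_j}$ for every $(n,A)$-charge $\mu$.

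The statement $(\mathrm H_0)$ holds because $|\Phi_0(\mu)|\le A^N$.

*Step 1: truncation.* Assume $(\mathrm H_j)$, and fix $n$, $A\ge1$ and $\eta\in(0,1]$. Expand
$$\Phi_j\big(\delta_0+\zeta(\mu-\delta_0)\big)=\sum_r\zeta^r\Phi_j^{(r)}(\mu),\qquad\Phi_j^{(r)}(\mu)=\sum_{|I|=r}\int f_j(z_I,0)\,d(\mu-\delta_0)^{\otimes I}.$$
Suppose $\mu$ is an $(n,A)$-charge and $|\zeta|=2$. The argument on the left is then an $(n+1,2A+3)$-charge, so Cauchy's estimate gives $|\Phi_j^{(r)}(\mu)|\le2^{-r}e^{Cm_j}$. Hence there is $L=O(m_j)$ for which $\Psi=\sum_{r\le L}\Phi_j^{(r)}$ satisfies
$$|\Psi(\mu)-\Phi_j(\mu)|\le\eta\qquad\text{for every }(n,A)\text{-charge }\mu.\tag{B.2}$$
In particular, $|\Psi|\le2$ on probability measures with at most $n$ atoms, wherever those atoms lie.

Now fix a charge $\mu'$ and a weight $w$. The function
$$z\mapsto\Psi\big(\mu'+w(\delta_z-\delta_0)\big)\tag{B.3}$$
is a finite linear combination of functions $f_j(b+z\mathbf 1_I)$, with $b\in\mathbb R^N$ and $|I|\le L$. It is therefore entire, of type at most $\beta:=\tau\sqrt L$.

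*Step 2: charges with bounded second moment.* Still assuming $(\mathrm H_j)$, with $j<k-1$, we show that $|\Phi_j(\mu)|\le e^{O(m_{j+1})}$ whenever
$$\mu=\delta_0+\sum_{l=1}^nw_l(\delta_{u_l}-\delta_0),\qquad\sum_l|w_l|(1+u_l^2)\le A.\tag{B.4}$$

Take $\Psi$ from Step 1 for $(n+1,2A+1)$-charges, with $\eta=1$. Define the trigonometric polynomial
$$H(\theta)=\Psi\Big(\delta_0+\frac1n\sum_l\sin^2\theta_l\,(\delta_{u_l}-\delta_0)\Big).$$
For real $\theta$ the argument is a probability measure, so $|H(\theta)|\le2$. By the three-lines theorem,
$$\chi(y)=\log\max\Big(1,\ \tfrac12\sup_{\theta\in\mathbb R^n}|H(\theta+\mathrm iy)|\Big)$$
is convex on $\mathbb R^n$. It satisfies $\chi(0)=0$.

We first bound $\chi$ on the $l$th coordinate axis. Fix real values of all the other angles. Replace the $l$th weight by $w$ and the point $u_l$ by $z$. This gives a function of the form (B.3), which we expand as $\sum_rq_r(w)z^r$. Its coefficients have two properties.

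- For $w\in[0,1/n]$, the function is bounded by $2$ for real $z$. Bernstein's inequality gives $|q_r(w)|\le2\beta^r/r!$.
- The coefficient of $w^p$ is a combination of differences of $f_j$ with step $z$ in $p$ distinct coordinates. It is thus $O(z^p)$ at zero. So $q_r$ is a polynomial of degree at most $r$.

Consequently $q_r(\sin^2\theta_l/n)$ is a trigonometric polynomial of degree at most $2r$. When $|\mathrm{Im}\,\theta_l|=Y$, it is bounded by $2\beta^re^{2rY}/r!$. Summing the series at $z=u_l$ gives
$$\chi(\pm Y\mathbf 1_{\{l\}})\le\beta\,|u_l|\,e^{2Y}.\tag{B.5}$$

Choose complex $\theta_l$ with $\sin^2\theta_l=nw_l$, and let $y_l=\mathrm{Im}\,\theta_l$. Then $|y_l|\le|\sin\theta_l|=\sqrt{n|w_l|}$. With $Y=n\sqrt A$, Cauchy–Schwarz and (B.4) give
$$\sum_l|y_l|\le Y,\qquad\sum_l|y_l||u_l|\le Y.$$
By convexity and (B.5),
$$\chi(y)\le\sum_l\frac{|y_l|}Y\,\beta|u_l|e^{2Y}\le\beta e^{2Y}.$$
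Since $\beta\lesssim\tau_0\sqrt{m_j}=m_{j+1}$, we obtain $|\Phi_j(\mu)|\le1+2e^{\chi(y)}\le e^{O(m_{j+1})}$.

*Step 3: closing the induction.* Let $\mu$ be an $(n,A)$-charge. Then $\mu K$ has at most $2n$ atoms. Every $\delta_uK$ has second moment one, so $\int(1+u^2)\,d|\mu K|\le2A$. Step 2 applies to $\mu K$ and gives $(\mathrm H_{j+1})$.

*Step 4: conclusion.* Apply Step 1 with $j=k-1$, $n=A=1$ and $\eta=1/20$. The function $z\mapsto\Psi(\delta_z)$ is bounded by $2$ on $\mathbb R$, and has type at most $\beta\lesssim\tau\sqrt{m_{k-1}}=\tau/\tau_0$. Bernstein's inequality and (B.2) give
$$|\Phi_{k-1}(\delta_s)-\Phi_{k-1}(\delta_0)|\le\tfrac1{10}+2\beta|s| .$$
Since $\Phi_{k-1}(\delta_s)=\int f\,d\nu_s^{\otimes N}$, this proves the lemma. $\square$

### Two auxiliary lemmas

For $h\ge1$, call the law of a random vector $X$ *$h$-regular with center $\bar x$* if:

- its density relative to $\gamma$ is at most $e^h$;
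- $\|\bar x\|^2\le h$;
- $\Pr[|\langle v,X-\bar x\rangle|\ge s]\le6e^{-s^2/8}$ for every unit vector $v$ and every $s\ge0$.

**Lemma 9.** A set $A$ of positive Gaussian measure can be partitioned, up to a null set, into countably many pieces $E_j$ such that $\gamma$ conditioned on $E_j$ is $h_j$-regular. For every $\delta>0$, the pieces with $h_j\ge4\log(4/\delta)$ have total measure at most $\delta$.

*Proof.* Start with $A_0=A$. Given $A_j$ of positive measure, choose a unit vector $u$ and a number $t\ge0$ that attain at least half the supremum of
$$e^{t^2/4}\,\gamma\big(A_j\cap\{\langle u,x\rangle\ge t\}\big).$$
Let $E_j$ be this intersection, and put $A_{j+1}=A_j\setminus E_j$. The center will be $tu$.

Taking $t=0$ shows that the supremum is at least $\gamma(A_j)/2$. So $e^{t^2/4}\gamma(E_j)\ge\gamma(A_j)/4$. Since also $\gamma(E_j)\le e^{-t^2/2}$, we obtain
$$e^{t^2/4}\le4/\gamma(A_j),\qquad\gamma(E_j)\ge\gamma(A_j)^2/16 .$$
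Thus $\gamma(A_j)\to0$, and the first two regularity conditions hold with $h_j=4\log(4/\gamma(A_j))$. The pieces with $h_j\ge4\log(4/\delta)$ all lie in the first $A_j$ of measure at most $\delta$.

For the tail condition, let $v\perp u$ be a unit vector and let $s>0$. A point of $E_j$ with $\langle v,x\rangle\ge s$ lies in a fixed half-space at distance $\sqrt{t^2+s^2}$ from the origin. By the choice of $(u,t)$, such points have measure at most $2e^{-s^2/4}\gamma(E_j)$. The same bound holds for the points with $\langle u,x\rangle\ge t+s$. Splitting an arbitrary unit vector along $u$ and $u^\perp$ gives the stated bound. $\square$

The pair $(u,t)$ can be taken from a fixed countable dense set. The construction is then measurable in any parameter on which $A$ depends measurably.

**Lemma 10.** Let the law of $X$ be $h$-regular with center $\bar x$, and put $M_r=\mathbb E\,\mathrm{He}_r(X-\bar x)$. For all $j,m\ge0$ and all unit vectors $v_1,\dots,v_j$,
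$$\|M_{j+m}(v_1,\dots,v_j,\cdot)\|\le C_{j,m}\,h^{m/4}.$$

*Proof.* Put $Y=X-\bar x$. We induct on $m$, for all $j$ at once. The case $m=0$ follows from the tail condition.

The density of $Y$ relative to $\gamma$ has $L^2(\gamma)$ norm at most $e^{3h/2}$. By Cauchy–Schwarz, every function $g$ therefore satisfies
$$\|g(Y)\|_{L^2}\le\|g(Y)\|_{L^{2h}}\le e\,\|g\|_{L^{4h}(\gamma)}.\tag{B.6}$$

Let $T=M_{j+m}(v_1,\dots,v_j,\cdot)$, which is symmetric. Then
$$\|T\|^2=\mathbb E\,\big\langle v_1\otimes\dots\otimes v_j\otimes T,\ \mathrm{He}_{j+m}(Y)\big\rangle .$$
By (A.1), the integrand is a sum of boundedly many terms of the form
$$p(Y)\,\big\langle T(v_I,\cdot),\ \mathrm{He}_{m-|I|}(Y)\big\rangle,\qquad I\subseteq\{1,\dots,j\}.$$
Here $p$ is a polynomial in the $\langle v_l,Y\rangle$ with bounded degree and coefficients, so $\|p(Y)\|_{L^2}\lesssim1$. Every partition norm of $T(v_I,\cdot)$ is at most the partition norm of $T$ obtained by adding singleton blocks. Cauchy–Schwarz, (B.6) and (A.3) thus give
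$$\|T\|^2\lesssim\sum_{\mathcal J}h^{|\mathcal J|/2}\|T\|_{\mathcal J}.$$

If $\mathcal J$ has no singleton block, then $|\mathcal J|\le m/2$, and its term is at most $h^{m/4}\|T\|$.

If $\mathcal J$ has $l\ge1$ singleton blocks, then $|\mathcal J|\le(m+l)/2$. The induction hypothesis gives $\|T\|_{\mathcal J}\lesssim h^{(m-l)/4}$, so its term is $\lesssim h^{m/2}$.

Altogether $\|T\|^2\lesssim h^{m/4}\|T\|+h^{m/2}$, which implies the bound. $\square$

### Proof of Lemma 8

*Step 1: reduction to the origin.* Fix $\rho_0$ with $\|\rho_0\|\le1/2$. Suppose the players hold $(X',G')$ with correlation $\rho'$. Using public standard Gaussians $X''$ and $G''$, they can form
$$X=\frac{X'+X''}{\sqrt2},\qquad G=\frac{G'}{\sqrt2}+\sqrt2\,\rho_0X''^{\,T}+\big(\tfrac12I-2\rho_0\rho_0^T\big)^{1/2}G''.$$
Comparing covariances shows that this pair has the law of Section 4 with correlation $\rho_0+\rho'/2$. So $\rho'\mapsto F(\rho_0+\rho'/2)$ is the acceptance function of another protocol of the same cost. It suffices to bound derivatives at zero. By averaging, we may also assume that the protocol is deterministic.

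From now on $X$ and $G$ are independent. For a real symmetric tensor $S$ of order $r$ with $\|S\|=1$, put
$$P=c^{-r/2}\big\langle S,(\hat G\hat X)^{\otimes r}\big\rangle .$$
By (A.2), $\langle S,\nabla^rF(0)\rangle=c^{r/2}\,\mathbb E[\mathbf 1_{\rm accept}P]$. It is enough to find a $\sigma$-field $\mathcal F$, containing the transcript, for which
$$\mathbb E\,\big|\mathbb E[P\mid\mathcal F]\big|\lesssim1.\tag{B.7}$$
The law of $\hat X$ is invariant under multiplication by a complex phase. For $r\ge1$, this gives
$$\mathbb EP^2=0.\tag{B.8}$$

*Step 2: choice of $\mathcal F$.* Reveal the following data in order.

1. The rectangle $A\times B$ of the protocol that contains $(X,G)$.
2. The piece of $A$ containing $X$, from Lemma 9. Write its center as $tu$, with $\|u\|=1$ and $t\ge0$.
3. The vector $\ell=Gu$.
4. The piece containing $G^\perp=G(I-uu^T)$, obtained by applying Lemma 9 to the slice $B_\ell=\{G^\perp:\ell u^T+G^\perp\in B\}$. Write its center as $\Gamma$.

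Let $\mathcal F$ be generated by these data, and let $h$ be the larger of the two regularity parameters. Given $\mathcal F$, the variables $X$ and $G^\perp$ are independent and $h$-regular. For $G^\perp$, the ambient space consists of the matrices whose rows are orthogonal to $u$.

There are at most $2^c$ rectangles, so $\gamma(A)\gamma(B)\le2^{-c}e^{-s}$ has probability at most $e^{-s}$. The event $\gamma(B_\ell)\le e^{-s}\gamma(B)$ also has probability at most $e^{-s}$. Adding the two tail bounds from Lemma 9 gives
$$\Pr[h>C_0(c+s)]\le4e^{-s}\qquad(s\ge0).\tag{B.9}$$
Below, $\Lambda$ denotes a quantity of the form $C(1+h/c)^C$, where $C$ depends only on $r$ and may change between lines. By (B.9), every fixed moment of $\Lambda$ is $O(1)$.

*Step 3: the part orthogonal to $u$.* Write
$$\frac{\hat G\hat X}{\sqrt c}=\frac{\xi\,\hat\ell}{\sqrt c}+b,\qquad\xi=\langle u,\hat X\rangle,\quad\hat\ell=\hat Gu,\quad b=\frac{\hat G^\perp\hat Y}{\sqrt c},$$
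where $\hat Y=\hat X-tu$ and $\hat G^\perp=\hat G(I-uu^T)$. Given $\mathcal F$, the vector $\hat\ell$ is independent of $(\xi,b)$. We claim that
$$\big\|\mathbb E[\xi^j\,b^{\otimes n}\mid\mathcal F]\big\|\le\Lambda\,(1+t)^j\qquad(0\le j,n\le2r).\tag{B.10}$$

Expand $\xi=t+\langle u,\hat Y\rangle$ and $\hat G^\perp=\Gamma+\hat H$. Consider a term with $j'$ factors $\langle u,\hat Y\rangle$, with $p$ factors $\Gamma$, and with $q=n-p$ factors $\hat H$. Apart from the scalar $t^{j-j'}c^{-n/2}$, its entries are
$$\Big\langle\mathbb E\big[\hat H_{l_1}\otimes\dots\otimes\hat H_{l_q}\mid\mathcal F\big],\ M_{j'+n}(u,\dots,u,\Gamma_{i_1},\dots,\Gamma_{i_p},\cdot)\Big\rangle .$$
Here subscripts on matrices denote rows, and $M$ denotes the Hermite moments of Alice's piece.

Apply Cauchy–Schwarz to each entry, and Lemma 10 to both players. The sum of the squared entries is
$$\lesssim h^{q/2}\cdot\|\Gamma\|^{2p}\,h^{q/2}\le h^n .$$
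This proves (B.10).

*Step 4: a crude bound along $u$.* For $0\le m\le r$, let $S_m$ be the contraction of $S$ with $\mathrm{He}_m(\ell)$. It is a tensor of order $r-m$. Put
$$U_m=c^{-m/2}\|S_m\|,\qquad V_m=(1+t)^mU_m .$$
Given the first two items of Step 2, $\ell$ has density at most $1/\gamma(B)$ relative to $\gamma$. Let $J=2+\log(1/\gamma(B))$. For fixed $p\ge1$, the conditional expectation of $\|S_m\|^p$ is at most
$$\big(\gamma(B)^{-1}\,\mathbb E_\gamma\|S_m\|^{pJ}\big)^{1/J}\lesssim J^{mp/2}.$$
The last step applies (A.3) to each entry of $S_m$ and then uses Minkowski's inequality. Every fixed moment of $J/c$ is bounded, so every fixed moment of $U_m$ is $O(1)$.

*Step 5: cancellation.* We prove by induction on $r$ that $\mathbb EV_r^2\lesssim1$ for every unit symmetric tensor $S$ of order $r$. The case $r=0$ is trivial.

Let $m<r$. Apply the induction hypothesis, by homogeneity, to each order-$m$ slice of $S$. The squared norms of the slices sum to one, so $\mathbb EV_m^2\lesssim1$. In fact,
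$$\mathbb E[\Lambda^2V_m^2]\lesssim1\qquad(m<r).\tag{B.11}$$
To see this, note that $\Lambda$ is bounded on the event $h\le2C_0c$. On its complement use $V_m\le(4h)^{m/2}U_m$. By (B.9), Step 4 and Cauchy–Schwarz, the complement contributes $\lesssim c^me^{-c/2}\lesssim1$.

Now expand
$$P=\sum_{m=0}^r\binom rm c^{-m/2}\,\xi^m\,\big\langle S,\ \hat\ell^{\otimes m}\otimes b^{\otimes(r-m)}\big\rangle.\tag{B.12}$$
Square this sum, and average over the imaginary part of $\hat\ell$ using (A.1). The resulting terms are indexed by triples $(m,m',j)$ with $j\le\min(m,m')$. Each contains the contraction of $S_{m-j}$ and $S_{m'-j}$ along $j$ slots, whose norm is at most $\|S_{m-j}\|\|S_{m'-j}\|$. By (B.10), its conditional expectation given $\mathcal F$ has absolute value at most
$$\Lambda\Big(\frac{1+t}{\sqrt c}\Big)^{m+m'}\|S_{m-j}\|\,\|S_{m'-j}\|\le\Lambda\,V_{m-j}V_{m'-j}.$$
The last inequality uses $(1+t)^2\le4h$.

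Only the triple $(r,r,0)$ has $m-j=m'-j=r$. Its contribution is exactly $U_r^2\,\mathbb E[\xi^{2r}\mid\mathcal F]$. The conditional moments of $\xi-t$ are real, and Lemma 10 bounds them by constants. Hence
$$\mathbb E[\xi^{2r}\mid\mathcal F]\ge t^{2r}-C(1+t)^{2r-1}\ge\tfrac12(1+t)^{2r}-C'.$$
Combining these estimates with (B.8) gives
$$\tfrac12\,\mathbb EV_r^2\le C'\,\mathbb EU_r^2+\sum_{m<r,\ m'\le r}\mathbb E[\Lambda V_mV_{m'}]\lesssim1+(\mathbb EV_r^2)^{1/2}.$$
The last step uses Step 4, (B.11) and Cauchy–Schwarz. Since $\mathbb EV_r^2$ is finite by Step 4 and (B.9), it is $O(1)$. This completes the induction.

Finally, (B.10) and (B.12) give $|\mathbb E[P\mid\mathcal F]|\le\Lambda\sum_{m\le r}V_m$. Cauchy–Schwarz now yields (B.7). $\square$

## Appendix C. Some open questions

**Rounds.** For degree at least three, the protocol of Lemma 1 uses polynomially many rounds. How does the optimal quantum cost depend on the number of rounds?

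**Accuracy.** For ReLU, Theorem 1 identifies the limiting exponents as the error tends to zero. It does not determine them at a given constant error, such as $1/100$.

**Structured weights.** Our hard matrices are dense and Gaussian, while sparse matrices are easy even classically. Does the same classification hold for fast transforms, or for high-degree polynomial filters of a graph Laplacian?
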